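\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\F}{\mathcal{F}_{\mathscr{G}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{The Informational Cost of Unequal Surplus Sharing:\\ Sharp Bounds for Efficient-Fair Extension Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Funaki, Koriyama, and Nakada characterize equal surplus sharing among the operators that make solutions of communication games efficient while keeping Myerson's fairness. Their operators read the benchmark solution at one network and are assumed to give all components the same surplus per head. We remove both assumptions and require only that an allocation which is already efficient be left unchanged. For $n\ge2$ players and any fair benchmark, we prove that if the largest group of players with equal shares of the surplus has $n-m$ members, $m\ge1$, then the operator must read the benchmark at no fewer than
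\[
m2^{n-1}-\binom{m+1}{2}+1
\]
networks. An explicit construction attains this bound for all $n$ and $m$. Hence, on fair benchmarks, equal sharing is the only such operator that always reads fewer than $2^{n-1}$ networks, and this threshold is sharp. Proportional sharing can be extended fairly from network-independent benchmarks to all fair benchmarks, and the best extension reads exactly $(n-1)2^{n-1}-\binom n2+1$ networks in the worst case.
\end{abstract}

\section{Introduction}
\subsection{Motivation and overview}

Characterizations of allocation rules often rest on a restriction on the information that a rule may use. One would then like to know how much more information it takes before other rules become possible. We answer this question exactly for the problem of restoring efficiency in cooperative games with a communication network.

In the model of \citet{My77}, a solution is \emph{fair} if the two ends of every link gain the same amount from it. A fair solution may leave a surplus or a deficit relative to the worth of the grand coalition. \citet{FKN} study operators that turn each benchmark solution into an efficient one without destroying its fairness. They single out equal surplus sharing (ESS) by two axioms. The first implies that the payoffs at a network are computed from the benchmark at that network alone. The second gives every component the same surplus per head, and so assumes part of the egalitarian conclusion. Proportional sharing (PS), which stands on the same footing as ESS in their analysis of games without networks, does not preserve fairness.

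We drop both axioms. We ask only that the operator leave the benchmark unchanged wherever it has no surplus or deficit, as ESS and PS both do. We then count the networks at which the operator must read a fair benchmark in order to compute one payoff vector. The operator may be nonlinear, discontinuous, and asymmetric, and it may choose adaptively which networks to read.

Our main result is a lower bound that holds instance by instance (Theorem~\ref{thm:lower}). Suppose that $m\ge1$ players must be set aside before the remaining ones have equal shares of the surplus. Then at least
\begin{equation}\label{eq:B}
B(n,m)=m2^{n-1}-\binom{m+1}{2}+1
\end{equation}
networks must be read. Thus each exception to equal sharing costs about $2^{n-1}$ networks. Aggregation does not help: the bound is unchanged if the operator may observe arbitrary linear statistics of the benchmark instead.

A matching construction shows that this is the exact price (Theorems~\ref{thm:construction} and~\ref{thm:exact}). Every rule for dividing a surplus, applied to network-independent benchmarks, extends to an operator of the above kind, and we determine the least worst-case number of networks that such an extension reads. The table gives three cases.

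\begin{center}
\begin{tabular}{lcrrr}
\toprule
Sharing rule & Networks read & $n=3$ & $n=5$ & $n=10$\\
\midrule
Equal & $1$ & $1$ & $1$ & $1$\\
Cheapest unequal rule & $2^{n-1}$ & $4$ & $16$ & $512$\\
Proportional & $(n-1)2^{n-1}-\binom n2+1$ & $6$ & $55$ & $4564$\\
\bottomrule
\end{tabular}
\end{center}

These results show how far the characterization of \citet{FKN} can be pushed. On fair benchmarks, their distributive axiom can be replaced by the preservation of efficient allocations, and their one network can be raised to $2^{n-1}-1$ networks, but not to $2^{n-1}$. We also treat operators that are only required to preserve benchmarks that are efficient everywhere. For these, the relevant quantity is distance: an operator that looks at most $n-2$ link changes away must be ESS on fair benchmarks, and this fails at $n-1$ (Theorem~\ref{thm:radius}).

\subsection{Related literature}

The closest work is Theorem~4 of \citet{FKN}, which we restate as Theorem~\ref{thm:FKN}. It builds on the characterization of the ESS extension of the Myerson value by \citet{BKL}. \citet{BCH15} show that this extension is the only efficient and fair solution that agrees with the Myerson value on connected networks; see also \citet{BCH16,BCH18}. Our preservation axiom is an operator version of their agreement condition. Their uniqueness result concerns a benchmark that is efficient at every connected network. Our bounds apply also to benchmarks that are efficient nowhere, for which agreement by itself imposes nothing. \citet{SHS} study a proportional extension of the Myerson value, which is not fair. Fairness alone leaves much freedom, since \citet{Na07} shows that any assignment of totals to the components of all networks is met by a unique fair rule. \citet{Hu26} proves the analogue for balanced contributions between linked players. Our question, how much of the benchmark an operator needs, differs from these existence and uniqueness questions.

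Several tools come from elsewhere. Our measure of information is a form of certificate complexity \citep{BW}. The construction takes a minimum over everything a player's own links can change, an idea borrowed from the redistribution of Groves payments by \citet{Ba97} and \citet{Ca06}. The lower bound reduces to a minimum-support problem on a hypercube; see \citet{SV} for a survey of such problems for eigenfunctions. We use two standard arguments, both reproved below. One shows that a subgraph of a hypercube with minimum degree $d$ has at least $2^d$ vertices \citep{Si83}. The other is the minimum-distance argument for Reed--Muller codes \citep[Ch.~13]{MS}. Either yields the support bound $2^{n-1}$. The main technical step of this paper is the exact support bound for every $m$ (Theorem~\ref{thm:support}).

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:lower} gives the lower bound, Section~\ref{sec:upper} the construction, and Section~\ref{sec:radius} the result on distance. Section~\ref{sec:disc} discusses two variations and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

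\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\mathcal V^N$ be the set of games $v:2^N\to\R$ with $v(\emptyset)=0$. A network is a set of links $ij=\{i,j\}$ between distinct players. The set of networks on $N$ is $\G^N$, and $N/g$ is the partition of $N$ into the components of $g$. We call $g$ connected if $N/g=\{N\}$. The distance between $g$ and $h$ is $|g\sd h|$, where $\sd$ is the symmetric difference, and $g\sd ij$ is the network obtained by adding or deleting the link $ij$.

A solution is a map $f:\mathcal V^N\times\G^N\to\R^n$, and $\F$ is the vector space of all solutions. The \emph{surplus} of $f$, which may be negative, is $s_f(v,g)=v(N)-\sum_{k\in N}f_k(v,g)$.

\begin{itemize}
\item[] \textbf{Efficiency (E):} $s_f(v,g)=0$ for all $(v,g)$.
\item[] \textbf{Fairness at $v$ (FA-$v$):} For all $g\in\G^N$ and distinct $i,j\in N$,
\[
f_i(v,g)-f_i(v,g\sd ij)=f_j(v,g)-f_j(v,g\sd ij).
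\]
\end{itemize}
A solution is \emph{fair} if it satisfies (FA-$v$) for every $v$. Throughout, $\D$ denotes the set of fair solutions. It contains the Myerson value and every network-independent solution, and it is closed under linear combinations. Adding the same amount to all players, even an amount that depends on $(v,g)$, does not affect fairness.

\begin{definition}[\citealp{FKN}]
An operator $\Phi$ from $\F$ or $\D$ to $\F$ is an \emph{efficient-fair extension operator} if, for each $f$ in its domain, $\Phi(f)$ satisfies (E), and satisfies (FA-$v$) at each $v$ at which $f$ does.
\end{definition}

We call $f$ the benchmark and $\Phi_i(f)(v,g)-f_i(v,g)$ the \emph{gain} of player $i$. The ESS operator is
\[
ESS_i(f)(v,g)=f_i(v,g)+\frac1n s_f(v,g).
\]
It is characterized by the following two axioms.

\begin{itemize}
\item[] \textbf{Weak equality for equal surplus (WEES):} If $f_i(\cdot,g)=f'_i(\cdot,g)$ and $\sum_kf_k(\cdot,g)=\sum_kf'_k(\cdot,g)$, then $\Phi_i(f)(\cdot,g)=\Phi_i(f')(\cdot,g)$.
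\item[] \textbf{$f$-fair distribution of the surplus ($f$-FDS):} At each $(v,g)$, the average gain is the same in all components of $g$.
\end{itemize}

\begin{theorem}[\citealp{FKN}, Theorem 4]\label{thm:FKN}
ESS is the only efficient-fair extension operator on $\F$ that satisfies (WEES) and, for every $f$, ($f$-FDS).
\end{theorem}

\section{A lower bound for unequal sharing}\label{sec:lower}

In place of ($f$-FDS), we use an axiom that does not say how a nonzero surplus is to be divided.

\begin{itemize}
\item[] \textbf{Preservation of efficient allocations (PEA):} For every benchmark $f$ and every $(v,g)$, if $s_f(v,g)=0$, then $\Phi(f)(v,g)=f(v,g)$.
\end{itemize}

If the benchmark is a status quo from which the players bargain, (PEA) is a weak participation constraint. When the surplus is zero, any other efficient allocation makes someone worse off.

In place of (WEES), we measure the information that the operator uses.

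\begin{definition}
Let $f\in\D$. A set $S\subseteq\G^N$ \emph{determines} $\Phi(f)(v,g)$ if $\Phi(f')(v,g)=\Phi(f)(v,g)$ for every $f'\in\D$ such that $f'(\cdot,h)=f(\cdot,h)$ for all $h\in S$. The \emph{cost} $c(\Phi)$ is the least $q$ such that, for all $f\in\D$ and all $(v,g)$, some set of at most $q$ networks determines $\Phi(f)(v,g)$.
\end{definition}

The set $S$ may depend on $f$, $v$, and $g$. If a deterministic procedure computes $\Phi(f)(v,g)$ by asking for $f(\cdot,h)$ at adaptively chosen networks $h$, then the networks it asks about form a determining set. Under (WEES), the set $\{g\}$ is always determining.

We also allow aggregated information, such as averages of the benchmark over many networks or games. Linear functionals $\Lambda_1,\dots,\Lambda_q:\F\to\R$ \emph{determine} $\Phi(f)(v,g)$ if $\Phi(f')(v,g)=\Phi(f)(v,g)$ for every $f'\in\D$ with $ESS(f')=ESS(f)$ and $\Lambda_l(f')=\Lambda_l(f)$ for all $l$. Here the operator is told $ESS(f)$, and hence all payoff differences at all networks, free of charge.

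For $z\in\R^n$, the \emph{number of exceptions} in $z$ is
\[
e(z)=n-\max_{\alpha\in\R}\bigl|\{i\in N\mid z_i=\alpha\}\bigr|.
\]
It is $0$ if all coordinates are equal and $n-1$ if they are all distinct. Recall $B(n,m)$ from \eqref{eq:B}.

\begin{theorem}\label{thm:lower}
Let $\Phi$ be an efficient-fair extension operator on $\D$ that satisfies (PEA). Take any $f\in\D$ and $(v,g)$, and suppose that $m=e\bigl(\Phi(f)(v,g)-f(v,g)\bigr)\ge1$.
\begin{itemize}
\item[(1)] Every set that determines $\Phi(f)(v,g)$ contains at least $B(n,m)$ networks $h$ with $s_f(v,h)\ne0$.
\item[(2)] Every family of linear functionals that determines $\Phi(f)(v,g)$ has at least $B(n,m)$ members.
\end{itemize}
\end{theorem}

Since $B(n,m)\ge B(n,1)=2^{n-1}$ for $1\le m\le n-1$, we obtain a characterization of ESS.

\begin{corollary}\label{cor:ESS}
An efficient-fair extension operator $\Phi$ on $\D$ satisfies (PEA) and $c(\Phi)<2^{n-1}$ if and only if it is the ESS operator.
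\end{corollary}

Appendix~\ref{app:indep} shows that the assumptions are needed, including the restriction to fair benchmarks.

The proof of Theorem~\ref{thm:lower} has two steps. Suppose that $S$ determines the payoff vector. Change the benchmark by sharing its surplus equally at every network outside $S$. The new benchmark is fair, and the operator cannot tell it from the old one. By (PEA), its gains vanish outside $S$. Moreover, these gains satisfy the fairness equations, because they are the difference of two fair solutions.

The second step is combinatorial. Call a map $x:\G^N\to\R^n$ \emph{fair} if $x_i-x_j$ takes the same value at $h$ and $h\sd ij$, for all $h$ and all $i\ne j$. Let
\[
U(x)=\{h\in\G^N\mid x_i(h)\ne x_j(h)\text{ for some }i,j\in N\}.
\]

\begin{theorem}\label{thm:support}
If $x$ is a fair map and $e(x(g))=m\ge1$ for some $g$, then $|U(x)|\ge B(n,m)$.
\end{theorem}

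To see where the number comes from, let $Q_i(g)$ be the set of the $2^{n-1}$ networks that differ from $g$ only in links of player $i$. For every $J\subseteq N$ with $|J|=m$,
\begin{equation}\label{eq:union}
\Bigl|\{g\}\cup\bigcup_{j\in J}Q_j(g)\Bigr|=1+m(2^{n-1}-1)-\binom m2=B(n,m).
\end{equation}
Indeed, the only networks other than $g$ that lie in more than one of these sets are the networks $g\sd jk$ with $j,k\in J$, and each lies in exactly two. A bonus paid to player $j$ on $Q_j(g)$, and nowhere else, is a fair map. Theorem~\ref{thm:support} says that no other arrangement, whatever cancellations it exploits, affects fewer networks than one such bonus for each exceptional player.

\section{Fair extensions of arbitrary sharing rules}\label{sec:upper}

\subsection{The construction}

A \emph{sharing rule} is a map $\rho:\R^n\times\R\to\R^n$ with $\sum_i\rho_i(y,s)=s$ and $\rho(y,0)=0$. It divides a surplus $s$ given the benchmark payoffs $y$. Examples are equal sharing, sharing by fixed weights, and proportional sharing, $\rho_i(y,s)=sy_i/\sum_ky_k$. For the last, we use equal sharing when $\sum_ky_k\le0$.

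Applying $\rho$ separately at each network usually destroys fairness. No such conflict arises when the benchmark ignores the network, so we ask for agreement with $\rho$ in that case.

\begin{definition}
An operator $\Phi$ \emph{realizes} $\rho$ if $\Phi(f)(v,g)=f(v,g)+\rho\bigl(f(v,g),s_f(v,g)\bigr)$ for every network-independent $f$ and every $(v,g)$.
\end{definition}

A \emph{reference} is a map $\kappa:\R^n\to\R$ with $\kappa(z)\in\{z_1,\dots,z_n\}$. We use two references: the minimum, and the \emph{mode}, defined as the smallest of the most frequent coordinates. Given $\rho$, $\kappa$, $f$, and $v$, put
\[
p(h)=\rho\bigl(f(v,h),s_f(v,h)\bigr),\qquad a_i(h)=p_i(h)-\kappa(p(h)).
\]
Thus $a_i(h)$ is the premium over the reference share that $\rho$ would award to $i$ at $h$. Let $b_i(g)$ be the number closest to zero in the interval
\[
\Bigl[\min_{h\in Q_i(g)}a_i(h),\ \max_{h\in Q_i(g)}a_i(h)\Bigr].
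\]
This is the part of her premium that player $i$ would obtain whichever links she had. If $\kappa$ is the minimum, it is simply $\min_{h\in Q_i(g)}a_i(h)$. We pay these amounts first and divide the rest equally:
\[
\Phi^{\rho,\kappa}_i(f)(v,g)=f_i(v,g)+b_i(g)+\frac1n\Bigl(s_f(v,g)-\sum_{k\in N}b_k(g)\Bigr).
\]

\begin{theorem}\label{thm:construction}
Let $\rho$ be a sharing rule and $\kappa$ a reference.
\begin{itemize}
\item[(1)] $\Phi^{\rho,\kappa}$ is an efficient-fair extension operator on $\F$ that satisfies (PEA) and realizes $\rho$.
\item[(2)] For $f\in\D$, the vector $\Phi^{\rho,\kappa}(f)(v,g)$ is determined by $B(n,m)$ networks within distance $n-1$ of $g$, where $m\le n-1$ is the number of players with $a_i(g)\ne0$.
\item[(3)] If $\kappa$ is the minimum, every gain at $(v,g)$ is at least $\min_kp_k(g)$.
\end{itemize}
\end{theorem}

By (3), with the minimum as reference, the fair version of proportional sharing makes nobody worse off than the benchmark when the benchmark payoffs and the surplus are nonnegative.

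\begin{example}
Let $n=3$. Let $v$ be the additive game with individual worths $(18,12,6)$, plus $36$ for every coalition containing both $1$ and $2$. Let $f$ be the average of the Myerson value and the stand-alone solution $(v(\{i\}))_{i\in N}$. For proportional sharing and the minimum reference, we have the following.
\begin{center}
\begin{tabular}{lcccc}
\toprule
& $f(v,h)$ & $s_f(v,h)$ & $p(h)$ & $a(h)$\\
\midrule
$12\in h$ & $(27,21,6)$ & $18$ & $(9,7,2)$ & $(7,5,0)$\\
$h=\{13,23\}$ & $(24,18,12)$ & $18$ & $(8,6,4)$ & $(4,2,0)$\\
otherwise & $(18,12,6)$ & $36$ & $(18,12,6)$ & $(12,6,0)$\\
\bottomrule
\end{tabular}
\end{center}
Plain PS gives $(36,24,12)$ at the empty network and $(36,28,8)$ at $\{12\}$. The link is then worth $0$ to player~1 and $4$ to player~2. At both networks $b=(7,5,0)$, so our operator gives $(33,25,14)$ and $(36,28,8)$, and the link is worth $3$ to each.
\end{example}

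\subsection{The exact cost of a sharing rule}

Let $m_\rho=\max_{y,s}e(\rho(y,s))$. Theorems~\ref{thm:lower} and~\ref{thm:construction} together give the following.

\begin{theorem}\label{thm:exact}
For every sharing rule $\rho$, the least cost of an efficient-fair extension operator on $\D$ that satisfies (PEA) and realizes $\rho$ is exactly $B(n,m_\rho)$. It is attained by $\Phi^{\rho,\kappa}$ with the mode as reference. For proportional sharing the least cost is
\[
(n-1)2^{n-1}-\binom n2+1,
\]
and it is also attained with the minimum as reference.
\end{theorem}

Sharing by a fixed weight vector $w$ has $m_\rho=e(w)$, so every value of $m$ occurs. In particular, the rule that gives the whole surplus to player~1 has cost $2^{n-1}$, and Corollary~\ref{cor:ESS} is sharp. Part (2) of Theorem~\ref{thm:lower} is sharp as well: $\Phi^{\rho,\kappa}(f)(v,g)$ uses the benchmark only at the game $v$, and $f(v,h)$ can be recovered from $ESS(f)$ and the single functional $\sum_kf_k(v,h)$.

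\section{Operators that preserve efficient solutions}\label{sec:radius}

We now weaken (PEA) so that it applies only to benchmarks that are efficient everywhere.

\begin{itemize}
\item[] \textbf{Preservation of efficient solutions (PES):} If $f$ satisfies (E), then $\Phi(f)=f$.
\end{itemize}

Under (PES), two networks suffice to depart from ESS (Appendix~\ref{app:indep}). However, the operator must then look far from the actual network. Say that $\Phi$ is \emph{$r$-local} if, for all $f\in\D$ and all $(v,g)$, the set of networks within distance $r$ of $g$ determines $\Phi(f)(v,g)$.

\begin{theorem}\label{thm:radius}
An efficient-fair extension operator on $\D$ satisfies (PES) and is $(n-2)$-local if and only if it is the ESS operator. This fails if $n-2$ is replaced by $n-1$, even under (PEA).
\end{theorem}

Since (WEES) makes an operator $0$-local, the distributive axiom in Theorem~\ref{thm:FKN} can be replaced by (PES) on the full domain.

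\begin{corollary}\label{cor:full}
An efficient-fair extension operator on $\F$ satisfies (WEES) and (PES) if and only if it is the ESS operator.
\end{corollary}

\section{Discussions}\label{sec:disc}

\subsection{Approximate fairness}

Call a solution or a map \emph{$\varepsilon$-fair} if the two sides of each fairness equation differ by at most $\varepsilon\ge0$. The \emph{spread} of a vector is its largest coordinate minus its smallest. A lower bound survives small violations of fairness.

\begin{proposition}\label{prop:approx}
Let $\Phi:\D\to\F$ satisfy (PEA), and let $\Phi(f)$ be $\varepsilon$-fair for every $f\in\D$. Suppose that the gains for $f$ at $(v,g)$ have spread $\gamma>(2^{r+1}-2)\varepsilon$, where $r\in\{0,\dots,n-1\}$. Then every set that determines $\Phi(f)(v,g)$ has at least $\sum_{k=0}^r\binom{n-1}{k}$ members.
\end{proposition}

For $\varepsilon>0$, the construction can be relaxed in the same direction. Take the minimum as reference and set $b_i(g)=\min_{h\in Q_i(g)}\{a_i(h)+\varepsilon|h\sd g|/2\}$. A link of $i$ changes $b_i$ by at most $\varepsilon/2$, so fair benchmarks have $\varepsilon$-fair images. The operator is still efficient, satisfies (PEA), and realizes $\rho$. If $p(g)$ has spread $\gamma$, networks at distance more than $2\gamma/\varepsilon$ never attain the minimum. So, for a fixed ratio $\gamma/\varepsilon$, polynomially many networks suffice. The necessary degree grows at least logarithmically and at most linearly in $\gamma/\varepsilon$. We have not determined the exact rate.

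\subsection{Coalition structures}

\citet[Theorem~6]{FKN} also characterize ESS for games with a coalition structure $\mathcal P$. There, fairness is replaced by restricted balanced cycle contributions. This axiom arranges a block in a cycle and requires the total effect on its members of removing their predecessors from the game to equal the total effect of removing their successors.

Corollary~\ref{cor:full} has no counterpart in that model. Give each member of a block $C$ the fraction $1/(|\mathcal P||C|)$ of the surplus. This operator uses only the player's own benchmark payoff and the benchmark total at $\mathcal P$, and it leaves efficient allocations unchanged. When a player is removed, her two neighbors in the cycle have equal gains, so the gains contribute equally to both sides of the cycle condition. The operator therefore preserves that condition, and it is not ESS. A distributive axiom across groups can thus be traded for a preservation axiom in networks, but not in coalition structures.

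\section{Concluding remarks}\label{sec:concl}

For operators that preserve fairness and leave efficient allocations unchanged, the choice of a sharing principle is tied to information. Equal sharing needs the benchmark at one network, every other such operator on fair benchmarks needs at least $2^{n-1}$, and proportional sharing is as costly as any sharing rule can be. \citet[Subsection~6.2]{FKN} ask which axioms can be kept when efficiency is restored. Our results suggest a quantitative form of that question: for other link-deletion axioms, at what informational cost can each sharing rule be realized?

\appendix
\begin{center}
\Large\textbf{Appendix}
\end{center}
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs in Section \ref{sec:lower}}

We start with two lemmas, which hold for every player set with at least two members.

\begin{lemma}\label{lem:spread}
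Let $x:\G^N\to\R^n$ be $\varepsilon$-fair.
\begin{itemize}
\item[(1)] If $x(h)$ has spread at least $\gamma>0$, then there are at least $n-1$ links $ij$ such that $x(h\sd ij)$ has spread at least $\gamma/2-\varepsilon$.
\item[(2)] If $x(g)$ has spread $\gamma>(2^{r+1}-2)\varepsilon$ with $r\in\{0,\dots,n-1\}$, then $|U(x)|\ge\sum_{k=0}^r\binom{n-1}k$.
\end{itemize}
In particular, if $x$ is fair and $U(x)\neq\emptyset$, then $|U(x)|\ge2^{n-1}$.
\end{lemma}

\begin{proof}
(1) Let $i^+$ and $i^-$ be players with the largest and smallest coordinates of $x(h)$. The coordinate of every other player differs by at least $\gamma/2$ from that of $i^+$ or of $i^-$. Together with $i^+i^-$, this gives $n-1$ distinct links $ij$ with $|x_i(h)-x_j(h)|\ge\gamma/2$. Switching $ij$ changes this difference by at most $\varepsilon$.

(2) Put $\gamma_k=2^{-k}(\gamma+2\varepsilon)-2\varepsilon$. Then $\gamma_0=\gamma$, $\gamma_{k+1}=\gamma_k/2-\varepsilon$, and $\gamma_k>0$ for $k\le r$. For $k\le r$, let $U_k\subseteq U(x)$ consist of the networks at distance $k$ from $g$ at which $x$ has spread at least $\gamma_k$. Let $k<r$ and $h\in U_k$. At most $k$ of the links given by (1) belong to $h\sd g$, so $h$ is adjacent to at least $n-1-k$ members of $U_{k+1}$. Each member of $U_{k+1}$ is adjacent to at most $k+1$ members of $U_k$. Hence $(k+1)|U_{k+1}|\ge(n-1-k)|U_k|$. As $|U_0|=1$, we get $|U_k|\ge\binom{n-1}k$ for all $k\le r$.

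The last claim is the case $\varepsilon=0$, $r=n-1$.
\end{proof}

For a player set $M$ and a function $u:\G^M\to\R$, define the dividends
\[
\widehat u(h)=\sum_{h'\subseteq h}(-1)^{|h\setminus h'|}u(h'),\qquad\text{so that}\qquad u(g)=\sum_{h\subseteq g}\widehat u(h).
\]

\begin{lemma}\label{lem:dividend}
Let $|M|\ge2$.
\begin{itemize}
\item[(1)] If $y:\G^M\to\R^M$ is fair and $h\in\G^M$ is connected, then $\widehat{y_j}(h)$ is the same for all $j\in M$.
\item[(2)] If $u:\G^M\to\R$ is not identically zero and $\widehat u(h)=0$ for every connected $h$, then $u$ is nonzero at no fewer than $2^{|M|-1}$ networks.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $jk\in h$, the terms for $h'$ and $h'\sd jk$ cancel in the dividend of $y_j-y_k$ at $h$. So $\widehat{y_j}(h)=\widehat{y_k}(h)$ along every link of $h$, and $h$ is connected.

(2) Choose $h$ maximal under inclusion with $\widehat u(h)\ne0$. It is disconnected. If $C$ is one of its components, then $h$ misses at least $|C|(|M|-|C|)\ge|M|-1$ links. For every set $L$ of links missing from $h$, maximality gives
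\[
\sum_{h'\subseteq h}(-1)^{|h\setminus h'|}u(h'\cup L)=\sum_{L'\subseteq L}\widehat u(h\cup L')=\widehat u(h)\ne0.
\]
So $u(h'\cup L)\ne0$ for some $h'\subseteq h$. Different sets $L$ give different networks.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
The map $h\mapsto x(h\sd g)$ is also fair, so we may assume that $g=\emptyset$. Put $z=x(\emptyset)$. We use induction on $n$. The case $m=1$ follows from Lemma~\ref{lem:spread}, and it covers $n=2$. Let $n\ge3$ and $2\le m\le n-1$.

Put $M=N\setminus\{n\}$. Write a network on $N$ as $(A,h)$, where $A\subseteq M$ is the set of neighbors of player $n$ and $h\in\G^M$. Define $y^A:\G^M\to\R^M$ by
\[
y^A_j(h)=x_j(A,h)-x_n(A,h).
\]
Fairness for the links inside $M$ says that each $y^A$ is a fair map on $M$. Fairness for the link between $j$ and $n$ says that
\begin{equation}\label{eq:slice}
y^A_j=y^{A\sd\{j\}}_j\qquad\text{for all }A\subseteq M,\ j\in M.
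\end{equation}
Let $\sigma(A)$ be the number of $h\in\G^M$ with $y^A(h)\ne0$. Then
\[
|U(x)|=\sum_{A\subseteq M}\sigma(A)\qquad\text{and}\qquad\sigma(A)\ge|U(y^A)|.
\]

The vector $y^\emptyset(\emptyset)=(z_j-z_n)_{j\in M}$ has $m-1$ or $m$ exceptions. Also, $B(n-1,m)-B(n-1,m-1)=2^{n-2}-m\ge0$. The induction hypothesis therefore gives $\sigma(\emptyset)\ge B(n-1,m-1)$. Since
\[
B(n,m)=B(n-1,m-1)+(m+1)2^{n-2}-m,
\]
the conclusion holds whenever
\begin{equation}\label{eq:goal}
\sum_{A\ne\emptyset}\sigma(A)\ge(m+1)2^{n-2}-m.
\end{equation}

\medskip\noindent\underline{Case 1: $\sigma(A)\ge1$ for every $A\subseteq M$.}

Call $A$ \emph{heavy} if $U(y^A)\ne\emptyset$. By Lemma~\ref{lem:spread}, applied to $M$, a heavy set has $\sigma(A)\ge2^{n-2}$. If $A$ is not heavy, the functions $y^A_j$, $j\in M$, all coincide. We claim that there are at least $m-1$ nonempty heavy sets.

Let $K=\{j\in M\mid\{j\}\text{ is not heavy}\}$. If $j,k\in K$ are distinct and $\{j,k\}$ is not heavy, then \eqref{eq:slice} gives
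\[
y^\emptyset_j=y^{\{j\}}_j=y^{\{j\}}_k=y^{\{j,k\}}_k=y^{\{j,k\}}_j=y^{\{k\}}_j=y^{\{k\}}_k=y^\emptyset_k,
\]
and so $z_j=z_k$. If $z$ is constant on $K$, then $|K|\le n-m$, and there are $n-1-|K|\ge m-1$ heavy singletons. Otherwise, at least $|K|-1$ pairs $\{j,k\}\subseteq K$ have $z_j\ne z_k$, and all of these are heavy. Together with the heavy singletons, this gives at least $(|K|-1)+(n-1-|K|)=n-2\ge m-1$ heavy sets. The claim follows.

Select $m-1$ nonempty heavy sets. Each of the other $2^{n-1}-m$ nonempty sets has $\sigma(A)\ge1$. Hence
\[
\sum_{A\ne\emptyset}\sigma(A)\ge(m-1)2^{n-2}+2^{n-1}-m,
\]
which is \eqref{eq:goal}.

\medskip\noindent\underline{Case 2: $\sigma(A_0)=0$ for some $A_0\subseteq M$.}

Fix a connected $h\in\G^M$. By Lemma~\ref{lem:dividend}(1), the dividend of $y^A_j$ at $h$ does not depend on $j$; call it $d(A)$. By \eqref{eq:slice}, $d(A)=d(A\sd\{j\})$ for every $j\in M$. So $d$ is constant, and it vanishes because $y^{A_0}=0$. This holds for every connected $h$. By Lemma~\ref{lem:dividend}(2), every $A$ therefore has either $\sigma(A)=0$ or $\sigma(A)\ge2^{n-2}$.

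If at least $m+1$ nonempty sets have $\sigma(A)>0$, then \eqref{eq:goal} holds. Suppose that at most $m$ do. Let $J=\{j\in M\mid z_j\ne z_n\}$, so that $|J|\ge m$. For $j\in J$, equation \eqref{eq:slice} gives $y^{\{j\}}_j(\emptyset)=z_j-z_n\ne0$, and hence $\sigma(\{j\})>0$. It follows that $|J|=m$ and that $y^A=0$ whenever $|A|\ge2$.

Fix $j\in J$. For each $k\in M\setminus\{j\}$, we have $y^{\{j\}}_k=y^{\{j,k\}}_k=0$. Since $y^{\{j\}}$ is fair, $y^{\{j\}}_j$ does not depend on the link $jk$. Consequently, for every $h\in\G^M$ all of whose links contain $j$,
\[
y^\emptyset_j(h)=y^{\{j\}}_j(h)=y^{\{j\}}_j(\emptyset)\ne0.
\]
The corresponding networks $(\emptyset,h)$ and $(\{j\},h)$ are exactly the members of $Q_j(\emptyset)$. Thus $U(x)\supseteq\bigcup_{j\in J}Q_j(\emptyset)$, and $|U(x)|\ge B(n,m)$ by \eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $s(h)=s_f(v,h)$. For $t:\G^N\to\R$, define a solution $f^t$ by
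\[
f^t_i(v,h)=f_i(v,h)+\frac{s(h)-t(h)}n,\qquad f^t(w,\cdot)=f(w,\cdot)\quad\text{for }w\ne v.
\]
Then $f^t\in\D$, $ESS(f^t)=ESS(f)$, and the surplus of $f^t$ at $(v,h)$ is $t(h)$. The map
\[
x^t(h)=\Phi(f^t)(v,h)-f^t(v,h)
\]
is fair. By (PEA), it vanishes wherever $t$ does. If $\Phi(f^t)(v,g)=\Phi(f)(v,g)$, then $x^t(g)$ differs from $\Phi(f)(v,g)-f(v,g)$ by a vector with equal coordinates, so $e(x^t(g))=m$. By Theorem~\ref{thm:support},
\begin{equation}\label{eq:key}
\Phi(f^t)(v,g)=\Phi(f)(v,g)\quad\Longrightarrow\quad|\{h\mid t(h)\ne0\}|\ge B(n,m).
\end{equation}

(1) Let $S$ be a determining set. Put $t=s$ on $S$ and $t=0$ elsewhere. Then $f^t(\cdot,h)=f(\cdot,h)$ for all $h\in S$, so the premise of \eqref{eq:key} holds. Its conclusion is the claim.

(2) Let $\Lambda=(\Lambda_1,\dots,\Lambda_q)$ be determining. By linearity, there are vectors $\lambda_h\in\R^q$ such that
\[
\Lambda(f^t)-\Lambda(f)=\sum_{h\in\G^N}\bigl(s(h)-t(h)\bigr)\lambda_h\qquad\text{for all }t.
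\]
The span of the vectors $\lambda_h$ has a basis consisting of at most $q$ of them. Hence some $t$ with at most $q$ nonzero values satisfies $\sum_ht(h)\lambda_h=\sum_hs(h)\lambda_h$. For this $t$ the premise of \eqref{eq:key} holds, so $q\ge B(n,m)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ESS}]
ESS satisfies (PEA), and its cost is at most $1<2^{n-1}$. Conversely, under (PEA) and $c(\Phi)<2^{n-1}$, Theorem~\ref{thm:lower} shows that the gains are always equal. By (E), each is $s_f(v,g)/n$.
\end{proof}

\section{Proofs in Section \ref{sec:upper}}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
Since $g\in Q_i(g)$, we have $b_i(g)=0$ whenever $a_i(g)=0$. Also,
\begin{equation}\label{eq:ref}
s_f(v,g)-\sum_{k\in N}a_k(g)=n\,\kappa(p(g)).
\end{equation}

(1) The payoffs sum to $v(N)$. The sets $Q_i(g)$ and $Q_j(g)$ do not change when the link $ij$ is switched, so neither do $b_i(g)$ and $b_j(g)$. The difference between the gains of $i$ and $j$ is $b_i(g)-b_j(g)$. Hence (FA-$v$) passes from $f$ to its image. If $s_f(v,g)=0$, then $p(g)=0$, so $a(g)=b(g)=0$ and all gains vanish. This is (PEA). If $f$ is network-independent, then $b=a$. By \eqref{eq:ref}, the gain of $i$ is then $a_i(g)+\kappa(p(g))=p_i(g)$.

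(2) Let $J=\{i\mid a_i(g)\ne0\}$. Since $\kappa(p(g))$ is a coordinate of $p(g)$, we have $m=|J|\le n-1$. By \eqref{eq:union}, the set $S=\{g\}\cup\bigcup_{j\in J}Q_j(g)$ has $B(n,m)$ members, all within distance $n-1$ of $g$. A benchmark that agrees with $f$ on $S$ has the same payoffs, surplus, and premiums at $g$. It therefore has $b_i(g)=0$ for $i\notin J$, as $f$ does. It also has the same $b_j(g)$ for $j\in J$, because $Q_j(g)\subseteq S$. So $S$ is determining.

(3) Here $0\le b_k(g)\le a_k(g)$ for all $k$. By \eqref{eq:ref}, every gain is at least $\kappa(p(g))=\min_kp_k(g)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By \eqref{eq:union}, $B(n,m)$ is nondecreasing in $m$ for $0\le m\le n-1$. With the mode as reference, exactly $e(p(g))\le m_\rho$ players have $a_i(g)\ne0$. Theorem~\ref{thm:construction} then gives a suitable operator of cost at most $B(n,m_\rho)$.

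Conversely, let $\Phi$ be an efficient-fair extension operator on $\D$ that satisfies (PEA) and realizes $\rho$. The empty set is never determining, because (PEA) forces different outputs for two constant benchmarks that divide $v(N)$ differently. This settles the case $m_\rho=0$, where $B(n,0)=1$. If $m_\rho\ge1$, choose $(y,s)$ with $e(\rho(y,s))=m_\rho$. Take the constant benchmark $f\equiv y$ and a game with $v(N)=s+\sum_ky_k$. The vector of gains is $\rho(y,s)$, so $c(\Phi)\ge B(n,m_\rho)$ by Theorem~\ref{thm:lower}.

For proportional sharing, $y=(1,2,\dots,n)$ and $s=1$ give $m_\rho=n-1$. By Theorem~\ref{thm:construction}(2), every reference yields a cost of at most $B(n,n-1)$.
\end{proof}

\section{Proofs in Sections \ref{sec:radius} and \ref{sec:disc}}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
ESS satisfies (PES) and is $0$-local. Conversely, let $\Phi$ satisfy (PES) and be $(n-2)$-local, and take $f\in\D$. List the networks as $h_1,\dots,h_T$. For $0\le l\le T$, let $f^l$ agree with $f$ at $h_1,\dots,h_l$ and with $ESS(f)$ at the other networks, for all games. Each $f^l$ is fair, and $\Phi(f^0)=ESS(f)$ by (PES).

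Fix $v$ and $l\ge1$, and put $x=\Phi(f^l)(v,\cdot)-\Phi(f^{l-1})(v,\cdot)$. This map is fair, and its coordinates sum to zero. The two benchmarks differ only at $h_l$, so locality makes $x$ vanish at distance more than $n-2$ from $h_l$. Suppose that $U(x)\neq\emptyset$, and choose $h\in U(x)$ farthest from $h_l$. By Lemma~\ref{lem:spread}(1), at least $n-1$ links $ij$ satisfy $h\sd ij\in U(x)$. As $|h\sd h_l|\le n-2$, one of them lies outside $h\sd h_l$. Switching it increases the distance from $h_l$, a contradiction. So $U(x)=\emptyset$, and $x=0$ because its coordinates sum to zero. Therefore $\Phi(f)=\Phi(f^T)=\Phi(f^0)=ESS(f)$.

For sharpness, take $\Phi^{\rho,\kappa}$ with any $\rho$ other than equal sharing. By Theorem~\ref{thm:construction}, it satisfies (PEA), is $(n-1)$-local, and differs from ESS at a constant benchmark.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
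ESS satisfies both axioms. Conversely, (WEES) makes $\Phi$ $0$-local, so $\Phi=ESS$ on $\D$ by Theorem~\ref{thm:radius}. We pass to $\F$ by freezing the network, as \citet{FKN} do. Given $f\in\F$ and $g$, put $f'(v,h)=f(v,g)$ for all $(v,h)$. Then $f'\in\D$, and (WEES) gives
\[
\Phi(f)(\cdot,g)=\Phi(f')(\cdot,g)=ESS(f')(\cdot,g)=ESS(f)(\cdot,g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $S$ be determining, and define $t$ and $x^t$ as in the proof of Theorem~\ref{thm:lower}(1). The map $x^t$ is $\varepsilon$-fair, vanishes outside $S$, and has spread $\gamma$ at $g$. Now apply Lemma~\ref{lem:spread}(2).
\end{proof}

\section{Independence of the assumptions}\label{app:indep}

The operators $\Phi^{\rho,\kappa}$ show that the informational bounds in Corollary~\ref{cor:ESS} and Theorem~\ref{thm:radius} cannot be relaxed. We check the other assumptions. Let $\tau=(1,-1,0,\dots,0)$.

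\paragraph{Efficiency and fairness.} The identity operator meets every requirement except (E). The operator that gives the whole surplus to player~1 at every network meets every requirement except the preservation of fairness.

\paragraph{The preservation axioms.} Equal division, $\Phi_i(f)(v,g)=v(N)/n$, is an efficient-fair extension operator that does not read the benchmark at all. It violates (PES), and hence (PEA). Moreover, (PEA) cannot be weakened to (PES) in Corollary~\ref{cor:ESS}. Indeed,
\[
\Phi(f)(v,g)=ESS(f)(v,g)+s_f(v,\emptyset)\,\tau
\]
adds a network-independent zero-sum transfer to ESS, so it is an efficient-fair extension operator. It satisfies (PES), and $\{g,\emptyset\}$ is always determining. For $n\ge3$, its cost is below $2^{n-1}$.

\paragraph{The restriction to fair benchmarks.} For $f\in\F$, let
\[
\delta_f(v,g)=\bigl(f_1(v,g)-f_1(v,g\sd12)\bigr)-\bigl(f_2(v,g)-f_2(v,g\sd12)\bigr)
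\]
if $12\in g$, and let $\delta_f(v,g)=0$ otherwise. Define
\[
\Phi(f)(v,g)=ESS(f)(v,g)+s_f(v,g)\,\delta_f(v,g)\,\tau.
\]
The transfer vanishes if $f$ satisfies (FA-$v$) or if $s_f(v,g)=0$, and it stays within one component. So $\Phi$ is an efficient-fair extension operator on $\F$ that satisfies (PEA) and ($f$-FDS) for every $f$. It reads the benchmark only at $g$ and $g\sd12$, yet it differs from ESS at some unfair benchmarks. On the full domain, therefore, the single network allowed by (WEES) cannot be increased even to two.

\end{document}
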